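\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\NRE}{\mathrm{NRE}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Randomized Polynomial-Time Pivoting for Well-Conditioned\\
Triangular Factors and Cholesky Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantized Cholesky factors are used to store the preconditioners of Shampoo, because in experiments they preserve the spectrum and the inverse fourth root. A guarantee for all inputs follows if one can find a pivot order whose unit triangular factor is well conditioned. For Gaussian elimination, Shah and Urschel recently proved that such an order exists, using an abstract coupling of determinantal measures on exponentially many subsets. We construct such a coupling explicitly and sample it exactly. The result is a Las Vegas algorithm that, for every nonsingular real $n\times n$ matrix, finds a row order with growth factor at most $n^2$ and $\norm{L}_F\norm{L^{-1}}_F\le n^3$. It uses $O(n^4)$ exact arithmetic operations in expectation, and expected polynomial time on rational input. To our knowledge, this is the first polynomial-time pivoting rule with polynomial worst-case growth. For positive definite matrices, the same method gives a Cholesky factorization that is rank revealing at all ranks simultaneously. In that order, if the diagonal and one scale per column are kept exactly, rounding the other entries to $O(\log(n/\varepsilon))$ bits preserves every eigenvalue to relative error $\varepsilon$, and the inverse fourth root to relative Frobenius error $\varepsilon$, whatever the condition number. For the same quantizer, preserving the eigenvalues requires $\Omega(n)$ bits in the worst case under greedy pivoting, and $\Omega(\log n)$ bits under every pivoting rule.
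\end{abstract}

\section{Introduction}

Shampoo~\cite{shampoo} preconditions a gradient with inverse fourth roots of positive definite (PD) matrices, and storing these matrices takes much of its memory. Li, Ding, Toh and Zhou~\cite{li} proposed to store a quantized Cholesky factor, keeping its diagonal in high precision. They found that this distorts the inverse fourth root far less than quantizing the matrix itself, and they attribute the gain to robustness on ill-conditioned inputs. Their evidence for this is experimental. Can Cholesky quantization preserve the spectrum of \emph{every} PD matrix with a small number of bits that does not depend on the condition number?

The answer depends on the pivot order. Write $PAP^T=LDL^T$, with $P$ a permutation matrix and $L$ unit lower triangular. Replacing $L$ by $L+E$ multiplies the matrix on the left by $I+EL^{-1}$ and on the right by its transpose. The diagonal $D$, however badly scaled, does not appear in this perturbation. It therefore suffices to choose $P$ so that $L$ and $L^{-1}$ are both small. The usual greedy rule bounds the entries of $L$ by one, but it allows $L^{-1}$ to be exponentially large~\cite{kahan}.

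The same obstacle governs the stability of Gaussian elimination. If $PA=LU$, then $U=L^{-1}PA$, so a well-conditioned $L$ prevents entry growth. Partial pivoting has exponential growth in the worst case. For complete pivoting, Wilkinson~\cite{wilkinson} proved a quasi-polynomial upper bound, and Shah and Urschel~\cite{su} showed that quasi-polynomial growth does occur. They also proved that every nonsingular matrix has a row order with polynomial growth. Their order comes from a random chain $S_1\subset S_2\subset\cdots\subset S_n$ in which every $S_k$ has a prescribed determinantal law. The chain exists by a stochastic domination theorem~\cite{lyons}, which amounts to the feasibility of a flow problem of exponential size. This does not provide an efficient way to find the order.

\medskip
\noindent\textbf{Contribution.} We sample such a chain in polynomial time and use it to answer the quantization question.
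\begin{itemize}
\item We give an \textbf{explicit monotone coupling} (Theorem~\ref{thm:coupling}). Consider two distributions, on $k$-sets and on $(k+1)$-sets, whose inclusion probabilities remain ordered whenever both are conditioned on the same coordinates. We turn an exact sample of the first into an exact sample of the second by adding one element. The procedure evaluates the conditional inclusion probabilities at most $n+1$ times.

\item We obtain \textbf{polynomial growth in expected polynomial time} (Theorem~\ref{thm:lu}). For every nonsingular real matrix, row exchanges alone give growth factor at most $n^2$. The bound always holds. Only the running time, $O(n^4)$ exact arithmetic operations, is in expectation.

\item We compute, in expected polynomial time, a \textbf{Cholesky order that reveals all ranks} of a PD matrix within a factor $n^3$, and whose unit triangular factor has condition number at most $n^3$ (Theorem~\ref{thm:chol}).

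\item We determine the \textbf{order of the precision needed for Cholesky quantization} with column-wise uniform rounding and an exact diagonal (Theorem~\ref{thm:quant}). Preserving all eigenvalues to a fixed small relative error takes $\Theta(\log n)$ bits per entry under the best pivoting rule, and our rule attains this. The inverse fourth root is then preserved in relative Frobenius norm as well. Table~\ref{tab:bits} compares the rules.
\end{itemize}

\begin{table}[h]
\centering
\caption{Worst-case bits per off-diagonal entry for preserving all eigenvalues of an $n\times n$ PD matrix to a fixed small relative error, with the quantizer of Section~\ref{sec:quantizer}.}
\label{tab:bits}
\medskip
\begin{tabular}{lll}
\toprule
Pivot order & Bits per entry & Statement\\
\midrule
No pivoting & unbounded, already for $n=4$ & Proposition~\ref{prop:fail}a)\\
Greedy diagonal pivoting & more than $n/2-8$ & Proposition~\ref{prop:fail}b)\\
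Any rule & more than $\frac12\log_2n-2$ & Theorem~\ref{thm:quant}b)\\
Algorithm~\ref{alg:pivot} & at most $\frac72\log_2n+O(1)$ & Theorem~\ref{thm:quant}a)\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\noindent\textbf{Quantized Preconditioners.}
Block-wise quantization of optimizer states was developed in~\cite{dettmers}. For Shampoo, Wang et al.~\cite{wang} quantize the full eigenvector matrix, while Li et al.~\cite{li} quantize a triangular factor. We study the triangular format and use the relative Frobenius error reported in both papers. Kulkarni, Demmel and Grigori~\cite{kdg} analyze Cholesky factorization with adaptively reduced precision. The principle that well-conditioned outer factors determine a spectrum to high relative accuracy is due to Demmel et al.~\cite{demmel}. Our perturbation argument follows that principle and the Sylvester equation technique of R.-C.~Li~\cite{rcli}.

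\medskip
\noindent\textbf{Pivoting.}
The closest work is that of Shah and Urschel~\cite{su}. The idea of pivoting along nested determinantal samples, and of bounding the resulting factors in expectation, is theirs. They also show that finding the optimal row order is NP-hard. Our contribution is the efficient sampler. Polynomial growth is known for random and randomly perturbed inputs~\cite{ht,sst}, whereas our input is arbitrary and is only permuted. Strong rank-revealing factorizations~\cite{ge,gm} give polynomial bounds at one prescribed rank, but the sets they select at different ranks need not be nested. We use the exchange identity and the eigenvalue estimates of Gu and Eisenstat~\cite{ge}, and reprove them for completeness.

\medskip
\noindent\textbf{Determinantal Sampling and Couplings.}
Volume sampling~\cite{drvw} and projection determinantal measures can be sampled efficiently at any single size~\cite{dr,hkpv,kt}. The intermediate sets of these samplers do not in general have the laws required at smaller sizes. Randomly pivoted Cholesky~\cite{cetw} produces nested sets, but they do not follow the volume distributions. Stochastic domination for nested subspaces was proved by Lyons~\cite{lyons}, building on Feder and Mihail~\cite{fm}. Borcea, Br\"and\'en and Liggett~\cite{bbl} proved it for consecutive levels of a strongly Rayleigh measure. A coupling then exists by Strassen's theorem~\cite{strassen}. Our construction uses none of these theorems. It conditions on one coordinate at a time, as in the localization schemes of Chen and Eldan~\cite{ce}. The new step is a rule for choosing the coordinate under which \emph{one} sequence of conditionings is a martingale for \emph{two} measures.

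\section{Preliminaries}

\noindent\textbf{Notations.}
Matrices are real, $n\ge2$, and $[n]=\{1,\dots,n\}$. We write $A[S,T]$ for a submatrix, and $S+i$ and $S-i$ for adding and removing an element. The spectral, Frobenius and largest-entry norms are $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_{\max}$. Eigenvalues of a symmetric matrix are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. The coordinate vectors are $e_i$. The sum of the $k\times k$ principal minors of $A$ is $s_k(A)$, with $s_0(A)=1$. It equals the $k$-th elementary symmetric polynomial of the eigenvalues.

Operation counts refer to exact arithmetic, where a draw from a given distribution on $[n]$ costs $O(n)$. For rational input, \emph{polynomial time} refers to bit operations and fair coin flips.

\subsection{Pivoted Triangular Factorizations}

An order $\pi(1),\dots,\pi(n)$ of $[n]$ has prefixes $S_k=\{\pi(1),\dots,\pi(k)\}$ and a permutation matrix $P$ whose $k$-th row is $e_{\pi(k)}^T$. For Gaussian elimination put $B=PA=LU$. For the Cholesky factorization of a PD matrix put $B=PAP^T=LDL^T$. In both cases $L$ is unit lower triangular. For $1\le k<n$, split $B$ after row and column $k$, and define
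\begin{equation}\label{eq:blocks}
B=\begin{pmatrix}B_k&B_{12}\\B_{21}&B_{22}\end{pmatrix},
\qquad X_k=B_{21}B_k^{-1},\qquad Z_k=B_{22}-X_kB_{12}.
\end{equation}
Thus $Z_k$ is the Schur complement after $k$ steps. With $Z_0=B$, the \emph{growth factor} is $\max_{0\le k<n}\norm{Z_k}_{\max}/\norm{A}_{\max}$. For PD matrices, \emph{greedy pivoting} selects the largest diagonal entry of the current Schur complement.

\subsection{Cholesky Quantization}\label{sec:quantizer}

Fix an integer $b\ge2$. In column $k$ of $L$, let $m_k$ be the largest magnitude of an entry below the diagonal. Round each of these entries to a nearest point of
\begin{equation}\label{eq:grid}
\Big\{\frac{j\,m_k}{2^{b-1}-1}:\ j\in\mathbb Z,\ |j|\le 2^{b-1}-1\Big\},
\end{equation}
and call the resulting unit triangular matrix $\hat L$. Each rounded entry takes $b$ bits and has error at most $m_k/(2^b-2)$. Entries of magnitude at most $2^{-b}m_k$ become zero. The order $\pi$, the diagonal $D$ and the scales $m_k$ are kept exactly. This is equivalent to quantizing the off-diagonal part of the Cholesky factor $LD^{1/2}$ column by column. The decoded matrix, which is always PD, and its normwise relative error are
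\[
\hat A=P^T\hat LD\hat L^TP,\qquad
\NRE=\frac{\|\hat A^{-1/4}-A^{-1/4}\|_F}{\|A^{-1/4}\|_F}.
\]

\section{Well-Conditioned Factors via Nested Volume Sampling}

Section~\ref{sec:standard} shows that the standard orders are inadequate. Section~\ref{sec:volume} describes the law that each prefix should have, and Section~\ref{sec:extend} realizes all these laws in a single order.

\subsection{Quantization in the Standard Orders}\label{sec:standard}

\begin{proposition}\label{prop:fail}
In each of the following cases there is an $n\times n$ PD matrix whose $b$-bit Cholesky quantization satisfies $\lambda_n(\hat A)\ge4\lambda_n(A)$ and $\NRE\ge1/2$.\\
\textbf{a)} No pivoting is used, $n=4$, and $b\ge2$ is arbitrary.\\
\textbf{b)} Greedy pivoting is used and $2\le b\le n/2-8$.
\end{proposition}

In both examples, rounding changes a single small entry of $L$, and $L^{-1}$ amplifies the change. The proof is in Appendix~\ref{app:lower}.

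\subsection{Volume Distributions}\label{sec:volume}

For $0\le k\le n$, define a distribution on the $k$-subsets of $[n]$ by
\begin{align}
\mu_k(S)&=\frac{\det(A[S,[k]])^2}{\sum_{|T|=k}\det(A[T,[k]])^2}
&&\text{for Gaussian elimination, $A$ nonsingular},\label{eq:mulu}\\
\mu_k(S)&=\frac{\det A[S,S]}{s_k(A)}
&&\text{for Cholesky factorization, $A$ PD}.\label{eq:muchol}
\end{align}
A prefix is good if no single exchange increases its probability by much. We measure this by
\begin{equation}\label{eq:gamma}
\Gamma_k=\sum_{i\in S_k}\sum_{a\notin S_k}\frac{\mu_k(S_k-i+a)}{\mu_k(S_k)},
\qquad \Gamma=\sum_{k=1}^{n-1}\Gamma_k .
\end{equation}
Lemma~\ref{lem:exchange} shows that $\norm{L}_F^2$ and $\norm{L^{-1}}_F^2$ are at most $n+\Gamma$, and that $\E\Gamma_k\le k(n-k)$ when $S_k\sim\mu_k$. It remains to pass from $S_k\sim\mu_k$ to $S_{k+1}\sim\mu_{k+1}$ without discarding an earlier pivot.

\subsection{Extending a Sample by One Pivot}\label{sec:extend}

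Let $\mu$ and $\nu$ be distributions on the $k$-subsets and the $(k+1)$-subsets of $[n]$. A \emph{pinning} $p=(J,O)$ is a pair of disjoint subsets of $[n]$. It stands for the event that a set contains $J$ and avoids $O$. The pinning is \emph{feasible} if this event has positive probability under both $\mu$ and $\nu$. In that case, let $\mu^p$ and $\nu^p$ be the conditional distributions, with inclusion probabilities
\begin{equation}\label{eq:xy}
x_i=\Pr_{S\sim\mu^p}(i\in S),\qquad y_i=\Pr_{T\sim\nu^p}(i\in T).
\end{equation}
For consecutive volume distributions we will show that $x_i\le y_i$ always holds.

Algorithm~\ref{alg:extend} receives $S$ and pins its coordinates one at a time. An element of $S$ is pinned in. An element outside $S$ is pinned out, which removes it from the candidates for the next pivot. The next coordinate is drawn with the weights
\begin{equation}\label{eq:weights}
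w_i=\frac{y_i(1-x_i)}{y_i-x_i}\quad(i\in S),\qquad\qquad
w_i=\frac{x_i(1-y_i)}{y_i-x_i}\quad(i\notin S).
\end{equation}
Each weight depends on $S$, but their sum does not, because $|S|$ is fixed. As a result, given that coordinate $i$ is drawn, it belongs to $S$ with probability exactly $y_i$. The pinning therefore evolves as if we were revealing a sample of $\nu$, although we only ever read a sample of $\mu$. Algorithm~\ref{alg:pivot} applies this step $n$ times and tests the result. Appendix~\ref{app:toy} works through a small example.

\begin{algorithm}[t]
\caption{\textsc{Extend}$(S;\mu,\nu)$}\label{alg:extend}
\textbf{Input:} a $k$-set $S$ with $\mu(S)>0$.\qquad
\textbf{Output:} an index $j\notin S$.
\begin{algorithmic}[1]
\State $J\gets\emptyset$, $O\gets\emptyset$
\Loop
\State Compute $x,y$ from \eqref{eq:xy} for $p=(J,O)$, and set $N\gets\{i:0<x_i<1\}$
\If{$N=\emptyset$}
\State \Return an index $j\notin S$, drawn with probability $y_j$
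\ElsIf{$x_i=y_i$ for some $i\in N$}
\State Let $i$ be the smallest such index
\Else
\State Draw $i\in N$ with probability proportional to $w_i$ in \eqref{eq:weights}
\EndIf
\State Add $i$ to $J$ if $i\in S$, and to $O$ otherwise
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Pivoting via Nested Volume Sampling}\label{alg:pivot}
\textbf{Input:} a matrix $A$, with $\mu_k$ given by \eqref{eq:mulu} or \eqref{eq:muchol}.\qquad
\textbf{Output:} an order $\pi$.
\begin{algorithmic}[1]
\Repeat
\State $S_0\gets\emptyset$
\For{$k=0,1,\dots,n-1$}
\State $\pi(k+1)\gets\textsc{Extend}(S_k;\mu_k,\mu_{k+1})$, using fresh randomness
\State $S_{k+1}\gets S_k+\pi(k+1)$
\EndFor
\Until{$\Gamma\le(n^3-n)/3$}
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We first state the coupling theorem and then its consequences. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Exact Monotone Coupling}

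\begin{assumption}\label{ass:ordered}
\textbf{a)} The distributions $\mu$ and $\nu$ are supported on subsets of $[n]$ of sizes $k$ and $k+1$, respectively.
\textbf{b)} For every feasible pinning, the probabilities in \eqref{eq:xy} satisfy $x_i\le y_i$ for all $i$.
\end{assumption}

\begin{theorem}\label{thm:coupling}
Under Assumption~\ref{ass:ordered}, Algorithm~\ref{alg:extend} visits only feasible pinnings and stops within $n+1$ rounds. If its input is $S\sim\mu$, then its output $j$ satisfies $S+j\sim\nu$.
\end{theorem}

The theorem makes no use of determinants. They enter only in verifying the assumption and in computing $x$ and $y$.

\begin{proposition}\label{prop:ordered}
For both families \eqref{eq:mulu} and \eqref{eq:muchol}, every pair $(\mu_k,\mu_{k+1})$ with $0\le k<n$ satisfies Assumption~\ref{ass:ordered}. For rational $A$, Algorithm~\ref{alg:extend} runs in expected polynomial time. It takes $O(n^3)$ arithmetic operations for the family \eqref{eq:mulu}, and also for the family \eqref{eq:muchol} when $A$ is diagonal.
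\end{proposition}

Hence in each pass of Algorithm~\ref{alg:pivot}, before the test, every prefix $S_k$ has exactly the law $\mu_k$. Any two nested subspaces of $\R^n$ are spanned by initial columns of one nonsingular matrix. We therefore also obtain a constructive form of Lyons' domination theorem~\cite{lyons} for real subspaces in finite dimension.

\subsection{Polynomial Growth and Rank Revelation}

\begin{theorem}\label{thm:lu}
Let $A\in\R^{n\times n}$ be nonsingular. Algorithm~\ref{alg:pivot} with the family \eqref{eq:mulu} returns a row order for which $PA=LU$ exists, the growth factor is at most $n^2$, and
\begin{equation}\label{eq:Lbound}
\norm{L}_F^2\le n^3/2,\qquad \norm{L^{-1}}_F^2\le n^3/2.
\end{equation}
It uses $O(n^4)$ arithmetic operations in expectation. For rational $A$ it runs in expected polynomial time.
\end{theorem}

Since $U=L^{-1}PA$, we also have $\norm{L}_F\norm{U}_F\le\frac12n^3\norm{A}$. This product controls the classical backward error bound for elimination in the returned order.

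\begin{theorem}\label{thm:chol}
Let $A\in\R^{n\times n}$ be PD. Algorithm~\ref{alg:pivot} with the family \eqref{eq:muchol} returns an order for which $PAP^T=LDL^T$ satisfies \eqref{eq:Lbound}. Moreover, simultaneously for all $1\le k<n$,
\begin{align*}
n^{-3}\lambda_j(A)&\le\lambda_j(B_k)\le\lambda_j(A) &&(1\le j\le k),\\
\lambda_{k+j}(A)&\le\lambda_j(Z_k)\le n^3\lambda_{k+j}(A) &&(1\le j\le n-k).
\end{align*}
For rational $A$ the algorithm runs in expected polynomial time. Given an eigendecomposition of $A$, an order with the same guarantees can be found with $O(n^4)$ arithmetic operations in expectation.
\end{theorem}

Applied to $A=C^TC$, where $C$ has full column rank, the theorem gives a column-pivoted QR factorization of $C$ that is rank revealing at every rank.

\subsection{Quantization Independent of the Condition Number}

\begin{theorem}\label{thm:quant}
Consider the quantizer of Section~\ref{sec:quantizer}.\\
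\textbf{a)} Let $A$ be PD and use an order from Theorem~\ref{thm:chol}. If $0<\varepsilon\le1/10$ and $b\ge\frac72\log_2n+\log_2(1/\varepsilon)$, then
\begin{equation}\label{eq:eig}
(1-\varepsilon)^2\lambda_j(A)\le\lambda_j(\hat A)\le(1+\varepsilon)^2\lambda_j(A)\qquad(1\le j\le n).
\end{equation}
For every damping $\gamma\ge0$ and every exponent $q\in[-1,1]$,
\begin{equation}\label{eq:power}
\|(\hat A+\gamma I)^q-(A+\gamma I)^q\|_F\le4\varepsilon\,\|(A+\gamma I)^q\|_F.
\end{equation}
In particular, $\NRE\le4\varepsilon$.\\
\textbf{b)} If $2\le b\le\frac12\log_2n-2$, there is an $n\times n$ PD matrix for which $\lambda_1(\hat A)\le\lambda_1(A)/4$ in every pivot order.
\end{theorem}

Part a) does not depend on the uniform grid. It also holds, with $4$ in place of $\frac72$, when the block-wise linear-2 quantizer used in~\cite{li} is applied to the entries of $L$ below the diagonal, with any block size. See the end of Appendix~\ref{app:quant}.

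\section{Conclusion}

Nested volume samples can be drawn exactly by pinning coordinates with the weights \eqref{eq:weights}. This gives randomized polynomial-time pivoting rules with polynomially conditioned triangular factors, and hence polynomial growth in Gaussian elimination. It also shows that, after pivoting, column-wise Cholesky quantization preserves the eigenvalues and the inverse fourth root of every PD matrix to fixed relative accuracy with $O(\log n)$ bits per entry.

\medskip
\noindent\textbf{Limitations.}
(a) The pivot search is randomized, is analyzed in exact arithmetic, and has an operation bound $n$ times that of the factorization. We do not know a deterministic or an $O(n^3)$ version.
(b) The exponents are not claimed to be optimal. The worst-case bit bound is far above four bits at practical sizes, and Theorem~\ref{thm:quant}b) rules out any constant for this quantizer. We report no experiments.
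(c) Theorem~\ref{thm:quant} concerns a single quantization and bounds eigenvalues and normwise errors. It does not compare $\hat A$ with $A$ in the semidefinite order, and it does not address errors that accumulate during training.

\appendix

\section{Proofs in Theoretical Analysis}\label{app:proofs}

\subsection{Exact Monotone Coupling}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
For an unpinned index $i$, write $p+i$ and $p-i$ for the pinnings obtained by adding $i$ to $J$ and to $O$, respectively.

\emph{The algorithm is well defined.}
The input $S$ is always consistent with the current pinning, so that pinning has positive $\mu$-probability. Suppose that $p$ is feasible. There are three cases.

If $N=\emptyset$, then $\mu^p$ is the point mass at $S$. For $i\in S$ we have $y_i\ge x_i=1$, so $\nu^p$ is supported on the sets $S+j$ with $j\notin S$, and
\begin{equation}\label{eq:terminal}
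\nu^p(S+j)=y_j\qquad(j\notin S).
\end{equation}
Thus the final draw is from a probability distribution.

If the chosen $i\in N$ has $x_i=y_i$, then $0<y_i<1$, and both $p+i$ and $p-i$ are feasible.

In the remaining case, $y_i>x_i$ for all $i\in N$. Define
\[
\theta_i=\frac{x_i(1-x_i)}{y_i-x_i}>0\quad(i\in N),\qquad \Theta=\sum_{i\in N}\theta_i.
\]
These numbers depend on $p$ only. Substitution in \eqref{eq:weights} gives two expressions for the weights:
\begin{equation}\label{eq:two}
w_i=\theta_i+\one_{i\in S}-x_i=
\begin{cases}
\theta_i\,y_i/x_i,& i\in S,\\
\theta_i\,(1-y_i)/(1-x_i),& i\notin S.
\end{cases}
\end{equation}
Since $\mu^p(S)>0$, we have $\one_{i\in S}=x_i$ for every $i\notin N$. Also $\sum_{i=1}^nx_i=k=|S|$. The first expression in \eqref{eq:two} therefore yields
\begin{equation}\label{eq:sum}
\sum_{i\in N}w_i=\Theta+\sum_{i=1}^n(\one_{i\in S}-x_i)=\Theta.
\end{equation}
The weights are nonnegative, so the draw is well defined. If the drawn index lies in $S$, then $y_i>0$ and $p+i$ is feasible. If it lies outside $S$, then $w_i>0$ forces $y_i<1$, and $p-i$ is feasible.

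Pinned indices never belong to $N$. Each round except the last therefore pins a new index, and there are at most $n+1$ rounds.

\emph{The output has the right law.}
We prove the following claim by induction on the number of unpinned indices: if the loop starts from a feasible pinning $p$ with $S\sim\mu^p$, then $S+j\sim\nu^p$. Which of the three cases occurs is determined by $p$.

If $N=\emptyset$, which includes the base case, the claim is \eqref{eq:terminal}.

In the second case, $i$ is determined by $p$. The next pinning is $p+i$ with probability $x_i=y_i$, and $p-i$ otherwise. Given the next pinning $p'$, the law of $S$ is $\mu^{p'}$. By induction, the law of $S+j$ is $y_i\nu^{p+i}+(1-y_i)\nu^{p-i}=\nu^p$.

In the third case, use \eqref{eq:sum} and the second expression in \eqref{eq:two}. For every $k$-set $R$ and every $i\in N$,
\begin{align*}
\Pr(S=R,\ p'=p+i)&=\mu^p(R)\,\one_{i\in R}\,\frac{\theta_iy_i}{\Theta x_i}
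=\frac{\theta_i}{\Theta}\,y_i\,\mu^{p+i}(R),\\
\Pr(S=R,\ p'=p-i)&=\mu^p(R)\,\one_{i\notin R}\,\frac{\theta_i(1-y_i)}{\Theta(1-x_i)}
=\frac{\theta_i}{\Theta}\,(1-y_i)\,\mu^{p-i}(R).
\end{align*}
Again the law of $S$ given $p'$ is $\mu^{p'}$. By induction, and omitting terms with coefficient zero, the law of $S+j$ is
\[
\sum_{i\in N}\frac{\theta_i}{\Theta}\big(y_i\nu^{p+i}+(1-y_i)\nu^{p-i}\big)
=\sum_{i\in N}\frac{\theta_i}{\Theta}\,\nu^p=\nu^p.
\]
The theorem is the claim for the empty pinning.
\end{proof}

The next proof uses standard facts about conditioning determinantal measures~\cite{kt,lyons}, which we derive as needed.

\begin{proof}[Proof of Proposition~\ref{prop:ordered}]
\emph{The family \eqref{eq:mulu}.}
Let $V\subseteq\R^n$ be a $k$-dimensional subspace, with basis matrix $Y\in\R^{n\times k}$ and orthogonal projection $K=Y(Y^TY)^{-1}Y^T$. By the Cauchy--Binet formula,
\[
\mu_V(S)=\det(Y[S,[k]])^2/\det(Y^TY)
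\]
is a distribution on $k$-sets. It does not depend on the basis. If $r^T$ is row $i$ of $Y$, the same formula gives
\begin{equation}\label{eq:marginal}
\Pr_{S\sim\mu_V}(i\notin S)=\frac{\det(Y^TY-rr^T)}{\det(Y^TY)}=1-K_{ii}.
\end{equation}

Suppose $K_{ii}>0$. Choose the basis so that row $i$ is $(1,0,\dots,0)$, and then replace the first column by $e_i$. Maximal minors that use row $i$ are unchanged, and the others become zero. Conditioning on $i\in S$ therefore gives $\mu_{V^+}$, where the subspace and its projection are
\begin{equation}\label{eq:in}
V^+=(V\cap e_i^\perp)\oplus\R e_i,\qquad
K^+=K-\frac{Ke_ie_i^TK}{K_{ii}}+e_ie_i^T.
\end{equation}
Suppose $K_{ii}<1$. Setting row $i$ of $Y$ to zero preserves its rank and all minors that avoid row $i$. Conditioning on $i\notin S$ therefore gives $\mu_{V^-}$, where
\begin{equation}\label{eq:out}
V^-=(V+\R e_i)\cap e_i^\perp,\qquad
K^-=K+\frac{(I-K)e_ie_i^T(I-K)}{1-K_{ii}}-e_ie_i^T.
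\end{equation}

Now $\mu_k=\mu_{V_k}$, where $V_k$ is spanned by the first $k$ columns of $A$, and $V_k\subset V_{k+1}$. Both operations $V\mapsto V^\pm$ preserve inclusion. After any feasible pinning the two subspaces are thus still nested, so their projections satisfy $K\preceq K'$. By \eqref{eq:marginal}, $x_i=K_{ii}\le K'_{ii}=y_i$.

The two initial projections cost $O(n^3)$ operations. Each round costs $O(n^2)$ by \eqref{eq:in} and \eqref{eq:out}, so the total is $O(n^3)$.

For the bit complexity, the subspace at the pinning $(J,O)$ has a direct description. Take the vectors of $V_k$ that vanish on $J$, set their coordinates in $O$ to zero, and add the span of $\{e_i:i\in J\}$. Its projection can be computed from a rational $A$ by a constant number of kernel computations, matrix products and inversions. These take polynomial time in exact rational arithmetic. The same holds for $V_{k+1}$.

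\emph{The family \eqref{eq:muchol}.}
Fix a feasible pinning $(J,O)$. Let $W=[n]\setminus(J\cup O)$ and $r=k-|J|$, so that $0\le r<|W|$. The matrix
\[
H=A[W,W]-A[W,J]\,A[J,J]^{-1}A[J,W]
\]
is PD, and $\det A[J\cup R,J\cup R]=\det A[J,J]\,\det H[R,R]$ for $R\subseteq W$. On $W$, the two conditional laws are therefore the distributions \eqref{eq:muchol} of $H$ at sizes $r$ and $r+1$. On pinned indices, $x_i=y_i$.

Write $H=Q\diag(\beta)Q^T$ with $Q$ orthogonal. By Cauchy--Binet,
\begin{equation}\label{eq:mixture}
\frac{\det H[R,R]}{s_r(H)}=\sum_{|T|=r}\frac{\prod_{l\in T}\beta_l}{s_r(H)}\,\det(Q[R,T])^2\qquad(|R|=r).
\end{equation}
This is a mixture of the measures $\mu_V$, with $V$ spanned by the columns of $Q$ indexed by a random set $T$. By \eqref{eq:marginal}, for $i\in W$,
\[
x_i=\sum_lQ_{il}^2\,\rho_l(r),\qquad y_i=\sum_lQ_{il}^2\,\rho_l(r+1),
\]
where $\rho_l(r)$ is the probability that $l\in T$ at size $r$. Fix $l$, and let $a_t$ be the $t$-th elementary symmetric polynomial of $(\beta_h)_{h\ne l}$, with $a_{-1}=a_{|W|}=0$. Then
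\[
\rho_l(r)=\frac{\beta_la_{r-1}}{\beta_la_{r-1}+a_r},\qquad
\rho_l(r+1)=\frac{\beta_la_r}{\beta_la_r+a_{r+1}}.
\]
Cross-multiplication shows that $\rho_l(r)\le\rho_l(r+1)$ is equivalent to $a_{r-1}a_{r+1}\le a_r^2$, which follows from Newton's inequalities. Hence $x_i\le y_i$.

No eigenvectors are needed to compute these probabilities, because
\begin{equation}\label{eq:charpoly}
1-x_i=\frac{s_r(H[W-i,W-i])}{s_r(H)},\qquad
1-y_i=\frac{s_{r+1}(H[W-i,W-i])}{s_{r+1}(H)}.
\end{equation}
Up to sign, these are ratios of coefficients of characteristic polynomials, which can be computed in polynomial time for rational $A$. If $A$ is diagonal, then so is $H$. In that case, expand $\prod_{l\in W}(1+H_{ll}z)$ and divide by each of its factors. This gives all the values in \eqref{eq:charpoly} with $O(n^2)$ operations per round.

Finally, for rational $A$ and either family, every draw is from a rational distribution of polynomial bit length. It can be made exactly from fair coins in expected polynomial time, by rejection sampling of a uniform integer below a common denominator.
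\end{proof}

\subsection{Polynomial Growth and Rank Revelation}

\begin{lemma}\label{lem:exchange}
Consider an order with $\mu_k(S_k)>0$ for all $k$. The factorization of $B$ exists, and the following hold for $1\le k<n$.\\
\textbf{a)} For the family \eqref{eq:mulu}, $\Gamma_k=\norm{X_k}_F^2$. For the family \eqref{eq:muchol}, $\Gamma_k=\norm{X_k}_F^2+\tr(Z_k)\tr(B_k^{-1})$.\\
\textbf{b)} Both $\norm{L}_F^2$ and $\norm{L^{-1}}_F^2$ are at most $n+\Gamma$.\\
\textbf{c)} If the order is random and $S_k\sim\mu_k$, then $\E\Gamma_k\le k(n-k)$.
\end{lemma}

\begin{proof}
All leading blocks of $B$ are nonsingular, so the factorization exists. Relabel the indices so that $S_k=[k]$, and index the rows of $X_k$ and $Z_k$ by $a>k$.

a) For the family \eqref{eq:mulu}, Cramer's rule gives $(X_k)_{ai}^2=\mu_k(S_k-i+a)/\mu_k(S_k)$. For the family \eqref{eq:muchol}, let $T=S_k+a$. Then $\det B[T,T]=(Z_k)_{aa}\det B_k$. The cofactor formula and the block inverse formula give
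\[
\frac{\det B[T-i,T-i]}{\det B[T,T]}=(B[T,T]^{-1})_{ii}
=(B_k^{-1})_{ii}+\frac{(X_k)_{ai}^2}{(Z_k)_{aa}}.
\]
The exchange ratio is therefore $(X_k)_{ai}^2+(Z_k)_{aa}(B_k^{-1})_{ii}$. In both cases, sum over $a$ and $i$.

b) Split $L$ as in \eqref{eq:blocks}, with blocks $L_{11},L_{21},L_{22}$. Then $X_k=L_{21}L_{11}^{-1}$, and the lower left block of $L^{-1}$ is $-L_{22}^{-1}X_k$. Both $L_{11}^{-1}$ and $L_{22}^{-1}$ are unit lower triangular. Hence the last column of $X_k$ is the part of column $k$ of $L$ below the diagonal. Likewise, the first row of $-X_k$ is the part of row $k+1$ of $L^{-1}$ to the left of the diagonal. Sum the squared norms over $k$ and use $\norm{X_k}_F^2\le\Gamma_k$.

c) Every $k$-set arises by one exchange from exactly $k(n-k)$ other $k$-sets. Thus
\[
\E\Gamma_k=\sum_{S:\,\mu_k(S)>0}\ \sum_{i\in S,\ a\notin S}\mu_k(S-i+a)\le k(n-k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lu}]
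By Theorem~\ref{thm:coupling}, Proposition~\ref{prop:ordered} and induction on $k$, each pass of Algorithm~\ref{alg:pivot} has $S_k\sim\mu_k$ for all $k$. Lemma~\ref{lem:exchange}c) gives
\[
\E\Gamma\le\sum_{k=1}^{n-1}k(n-k)=\frac{n^3-n}{6}.
\]
By Markov's inequality, a pass is accepted with probability at least $1/2$. The passes are independent, so their expected number is at most two. A pass makes $n$ calls to Algorithm~\ref{alg:extend}. By Lemma~\ref{lem:exchange}a), its test takes $O(n^4)$ operations, and polynomial time for rational input. Proposition~\ref{prop:ordered} now gives both running time bounds.

For the accepted order, since $n\ge2$,
\begin{equation}\label{eq:accepted}
n+\Gamma\le(n^3+2n)/3\le n^3/2.
\end{equation}
This proves \eqref{eq:Lbound} by Lemma~\ref{lem:exchange}b). Each entry of $Z_k$ has the form $B_{aj}-\sum_{i\le k}(X_k)_{ai}B_{ij}$. The Cauchy--Schwarz inequality gives
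\[
\norm{Z_k}_{\max}\le\sqrt{(k+1)(1+\norm{X_k}_F^2)}\;\norm{A}_{\max}\le n^2\norm{A}_{\max}.\qedhere
\]
\end{proof}

Below we use Ostrowski's inequality, a consequence of the Courant--Fischer theorem: for a PD matrix $H$ and a square matrix $G$,
\begin{equation}\label{eq:ostrowski}
\sigma_{\min}(G)^2\lambda_j(H)\le\lambda_j(GHG^T)\le\norm{G}^2\lambda_j(H).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:chol}]
The acceptance probability, the bounds \eqref{eq:accepted} and \eqref{eq:Lbound}, and the bit complexity follow exactly as in the preceding proof.

Fix $k$. Cauchy interlacing gives $\lambda_j(B_k)\le\lambda_j(A)$. The matrix $B-\diag(0,Z_k)$ has rank $k$, so Weyl's inequality gives $\lambda_{k+j}(A)\le\lambda_j(Z_k)$. For the other two inequalities we follow~\cite{ge}. Let $\alpha=\lambda_k(B_k)$ and $\beta=\norm{Z_k}$, and define
\[
G_1=\begin{pmatrix}I&0\\X_k&(Z_k/\alpha)^{1/2}\end{pmatrix},\qquad
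G_2=\begin{pmatrix}\sqrt\beta\,B_k^{-1/2}&0\\-X_k&I\end{pmatrix}.
\]
Multiplying out gives
\[
B=G_1\diag(B_k,\alpha I)\,G_1^T,\qquad \diag(\beta I,Z_k)=G_2BG_2^T.
\]
Splitting $G_1$ into block rows and $G_2$ into block columns shows that both squared norms are at most
\[
1+\norm{X_k}^2+\beta/\alpha\le1+\Gamma_k\le n^3.
\]
For $j\le k$, the $j$-th eigenvalue of $\diag(B_k,\alpha I)$ is $\lambda_j(B_k)$. For $j\le n-k$, the $(k+j)$-th eigenvalue of $\diag(\beta I,Z_k)$ is $\lambda_j(Z_k)$. The two inequalities now follow from \eqref{eq:ostrowski}.

Finally, suppose that $A=Q\Lambda Q^T$ is given. Replace each pass by two stages. First run the inner loop of Algorithm~\ref{alg:pivot} with the family \eqref{eq:muchol} of the diagonal matrix $\Lambda$, and arrange the columns of $Q$ in the resulting order. Then run the inner loop with the family \eqref{eq:mulu} of this rearranged orthogonal matrix. By \eqref{eq:mixture} with $H=A$, the $k$-th prefix of the second order has the law \eqref{eq:muchol} of $A$, for every $k$. The test on $\Gamma$, computed for $A$, therefore again succeeds with probability at least $1/2$. Each stage costs $O(n^4)$ operations by Proposition~\ref{prop:ordered}.
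\end{proof}

\subsection{Quantization Independent of the Condition Number}\label{app:quant}

\begin{lemma}\label{lem:perturb}
Let $A$ be PD and $\hat A=(I+F)A(I+F)^T$, where $\norm{F}\le\varepsilon\le1/10$. Then \eqref{eq:eig} holds, and \eqref{eq:power} holds for all $\gamma\ge0$ and $q\in[-1,1]$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:eig} follows from \eqref{eq:ostrowski}. Let $f(t)=(t+\gamma)^q$. For $0<s\le t$,
\begin{equation}\label{eq:scalar}
\frac{\min\{f(s),f(t)\}}{\max\{f(s),f(t)\}}=\Big(\frac{s+\gamma}{t+\gamma}\Big)^{|q|}\ge\frac st.
\end{equation}
Together with \eqref{eq:eig}, this gives $\|f(\hat A)\|_F\le(1-\varepsilon)^{-2}\norm{f(A)}_F$.

Put $F'=I-(I+F)^{-T}$. Then $\norm{F'}\le\varepsilon/(1-\varepsilon)$ and
\[
\hat A-A=FA+\hat AF'.
\]
Let $(\lambda_i,u_i)$ and $(\hat\lambda_j,v_j)$ be orthonormal eigenpairs of $A$ and $\hat A$. Write $\phi_{ji}=v_j^TFu_i$ and $\phi'_{ji}=v_j^TF'u_i$. The last identity becomes
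\[
(\hat\lambda_j-\lambda_i)\,v_j^Tu_i=\lambda_i\phi_{ji}+\hat\lambda_j\phi'_{ji}.
\]
Let $h_{ji}=\max\{f(\lambda_i),f(\hat\lambda_j)\}$. By \eqref{eq:scalar},
\[
|f(\hat\lambda_j)-f(\lambda_i)|\le h_{ji}\,\frac{|\hat\lambda_j-\lambda_i|}{\max\{\lambda_i,\hat\lambda_j\}},
\]
and therefore
\[
|v_j^T(f(\hat A)-f(A))u_i|=|f(\hat\lambda_j)-f(\lambda_i)|\,|v_j^Tu_i|\le h_{ji}\,(|\phi_{ji}|+|\phi'_{ji}|).
\]
Every row and column of $(\phi_{ji})$ has Euclidean norm at most $\norm{F}$, and $h_{ji}^2\le f(\lambda_i)^2+f(\hat\lambda_j)^2$. Hence
\[
\sum_{i,j}h_{ji}^2\phi_{ji}^2\le\norm{F}^2\big(\norm{f(A)}_F^2+\|f(\hat A)\|_F^2\big),
\]
and the same holds for $\phi'$ and $F'$. By the triangle inequality,
\[
\|f(\hat A)-f(A)\|_F\le\Big(\varepsilon+\frac{\varepsilon}{1-\varepsilon}\Big)\sqrt{1+(1-\varepsilon)^{-4}}\;\norm{f(A)}_F\le4\varepsilon\norm{f(A)}_F.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}a)]
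Let $E=\hat L-L$. Its entries in column $k$ have magnitude at most $m_k/(2^b-2)\le2^{1-b}m_k$. Since $\sum_km_k^2\le\norm{L}_F^2$, we have $\norm{E}_F\le2^{1-b}\sqrt n\,\norm{L}_F$. Set $F=P^TEL^{-1}P$. Then $\hat A=(I+F)A(I+F)^T$, and \eqref{eq:Lbound} gives
\[
\norm{F}\le2^{1-b}\sqrt n\,\norm{L}_F\norm{L^{-1}}_F\le2^{-b}n^{7/2}\le\varepsilon.
\]
Apply Lemma~\ref{lem:perturb}.
\end{proof}

The linear-2 codebook in~\cite{li} contains $\pm1$ and has gaps at most $4/(2^b-1)$. Every block scale is at most $\norm{L}_F$, so each of the fewer than $n^2/2$ rounded entries has error at most $2\norm{L}_F/(2^b-1)$. The same proof then gives $\norm{F}\le n^4/(\sqrt2\,(2^b-1))\le2^{-b}n^4$. This is the variant stated after Theorem~\ref{thm:quant}.

\subsection{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Let $\eta=2^{-b-1}$ and $0<\delta<4^{-n}$. Take $A=LDL^T$ with
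\[
L=\begin{pmatrix}T&0\\\eta\,e_{n-2}^T&1\end{pmatrix},\qquad
D=\diag(4^{-1},\dots,4^{-(n-1)},\delta),
\]
where $T$ is unit lower triangular of order $n-1$ and is chosen as follows.

In case a), $n=4$. Set $T_{21}=-16/\eta$, $T_{31}=0$ and $T_{32}=-1/2$. Then $\eta\,(T^{-1})_{n-2,1}=16$.

In case b), set all entries of $T$ below the diagonal to $-1/2$, as in Kahan's example~\cite{kahan}. Then $(T^{-1})_{ij}=\frac12(\frac32)^{i-j-1}$ for $i>j$, so
\[
\eta\,(T^{-1})_{n-2,1}=2^{-b-2}(3/2)^{n-4}\ge2^{n/2-b-4}\ge16.
\]
Greedy pivoting keeps the natural order. Indeed, at step $k$ the diagonal entry at position $k$ is $D_{kk}$. At a position $i>k$ it is $\sum_{l=k}^iL_{il}^2D_{ll}\le(\frac13+\frac14)D_{kk}$.

In both cases, column $n-2$ has scale $1/2$, so $\eta$ is rounded to zero. Every other entry below the diagonal equals $0$ or $\pm m_k$ and is stored exactly. Let $z^T$ be the last row of $L^{-1}$. Its first entry is $-\eta\,(T^{-1})_{n-2,1}$, so $\norm z\ge16$. The last row of $\hat L^{-1}$ is $e_n^T$. As $\delta\to0$,
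\[
\delta A^{-1}\to zz^T,\qquad \delta\hat A^{-1}\to e_ne_n^T.
\]
Hence $\lambda_n(\hat A)/\lambda_n(A)\to\norm z^2\ge256$. The fourth root is continuous on positive semidefinite matrices, so also
\[
\|\hat A^{-1/4}\|_F/\|A^{-1/4}\|_F\to\norm z^{-1/2}\le1/4,
\]
and $\liminf_{\delta\to0}\NRE\ge3/4$. Any sufficiently small $\delta$ gives the required matrix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}b)]
Let $\eta=2^{-b}$, $v=(1,1,\eta,\dots,\eta)^T$ and $A=vv^T+\delta I$. Then $\lambda_1(A)\ge n\eta^2\ge16$.

Fix any order, with first pivot $a$. The entries below the diagonal in the first column of $L$ are $v_iv_a/(v_a^2+\delta)$ for $i\ne a$. At least one of these indices has $v_i=1$. So the entries with $v_i=1$ are stored exactly, and those with $v_i=\eta$ are rounded to zero. As $\delta\to0$, the contribution $D_{11}\|\hat Le_1\|^2$ of this column to $\tr\hat A$ tends to a limit of at most $2+\eta^2<3$.

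For the other columns, $\|\hat Le_k\|^2\le n\norm{Le_k}^2$. Moreover, $\sum_{k\ge2}D_{kk}\norm{Le_k}^2=\tr Z_1\to0$, because $vv^T$ has rank one and $v_a\ne0$. There are finitely many orders. For all sufficiently small $\delta$, every order therefore has $\lambda_1(\hat A)\le\tr\hat A\le4\le\lambda_1(A)/4$.
\end{proof}

\section{Toy Example}\label{app:toy}

Take $A=\diag(1,1,2)$ and the family \eqref{eq:muchol}. Then $\mu_1=(\frac14,\frac14,\frac12)$, and $\mu_2$ gives the sets $\{1,2\},\{1,3\},\{2,3\}$ the probabilities $\frac15,\frac25,\frac25$. At the empty pinning, $x=(\frac14,\frac14,\frac12)$ and $y=(\frac35,\frac35,\frac45)$. Table~\ref{tab:toy} lists the weights \eqref{eq:weights}. All rows have the same sum, as \eqref{eq:sum} requires.

\begin{table}[h]
\centering
\caption{First-round weights of Algorithm~\ref{alg:extend} for $A=\diag(1,1,2)$ and $k=1$.}
\label{tab:toy}
\medskip
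\begin{tabular}{c|ccc|c}
\toprule
$S$ & $w_1$ & $w_2$ & $w_3$ & Sum\\
\midrule
$\{1\}$ & $27/21$ & $6/21$ & $7/21$ & $40/21$\\
$\{2\}$ & $6/21$ & $27/21$ & $7/21$ & $40/21$\\
$\{3\}$ & $6/21$ & $6/21$ & $28/21$ & $40/21$\\
\bottomrule
\end{tabular}
\end{table}

From $S=\{1\}$, the set $\{1,2\}$ is reached in two ways. Either index $1$ is pinned in and index $2$ is then drawn with probability $\frac13$, or index $3$ is pinned out. The total probability is $\frac{27}{40}\cdot\frac13+\frac7{40}=\frac25$. The same holds from $S=\{2\}$. Hence $\{1,2\}$ is produced with probability $2\cdot\frac14\cdot\frac25=\frac15=\mu_2(\{1,2\})$. Drawing each pivot in proportion to the remaining diagonal, as randomly pivoted Cholesky does, would give $\frac16$.

\end{document}
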